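\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb}
\usepackage{amsmath}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{\LARGE \bf
Two squares suffice for global stability of antithetic feedback\\
with a stable first-order linear plant
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of Jongeneel's theorem on antithetic feedback around a
stable first-order linear plant: for all positive rate constants, the
equilibrium is globally asymptotically stable on the nonnegative orthant. We
change one term of his Lyapunov function, after which its derivative is exactly
minus a weighted sum of two squares.
\end{abstract}

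\section{Introduction}
The antithetic controller of Briat, Gupta and Khammash~\cite{briat} realizes
integral action with two species that annihilate each other. Its global behavior
has been hard to analyze, in part for lack of Lyapunov functions,
see~\cite{olsmanforni}. Recently, Jongeneel~\cite{jongeneel} proved global
asymptotic stability on the positive orthant when the plant is a single species
with linear production and degradation. This note reduces the proof of that
theorem to one algebraic identity and a direct application of LaSalle's
invariance principle.

\section{Antithetic feedback}
The closed loop under consideration is
\begin{equation}
\label{equ:sys}
\begin{aligned}
\dot{x}&= -\gamma x + k z_1\\
\dot{z}_1&= r - \mu z_1 z_2\\
\dot{z}_2&= \theta x - \mu z_1 z_2,
\end{aligned}
\end{equation}
with $\gamma,k,r,\mu,\theta\in\mathbb{R}_{>0}$. The species $z_1$ drives the
plant $x$, and $z_2$ measures it. Their difference $z_1-z_2$ integrates the
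error $r-\theta x$. As the states are concentrations, the state space is
$\mathbb{R}^3_{\geq 0}$. We call an equilibrium \textit{globally asymptotically
stable} when it is Lyapunov stable and every solution starting in
$\mathbb{R}^3_{\geq 0}$ exists for all $t\geq 0$ and converges to it.

For stable positive linear plants of any order and with positive DC gain,
solutions are bounded~\cite{wafi}, but a cascade of two species can already
oscillate~\cite{briat,margaliot}. For~\eqref{equ:sys}, the only earlier proof of
global stability that we know of is that of~\cite[Theorem~II.1]{jongeneel}. It
uses a Lyapunov function with one term per species, and most of its work lies in
two steps. First, the sign of the derivative is found through a minimization
over $z_1$, a case distinction in $x$ and the inequality $e^s\geq 1+s+s^2/4$ for
$s\geq -2$. Second, compact subsets of the open orthant are constructed and
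shown to be forward invariant and attracting.

From~\cite{jongeneel} we take the rescaling, the two controller terms of the
Lyapunov function (one of which is Volterra's classical $v-1-\ln v$) and the
final appeal to invariance. Our contribution is the plant term and the resulting
identity~\eqref{equ:squares}, which replaces the first step. The second step is
not needed, since the new function is $C^1$ up to the faces $x=0$ and $z_1=0$.

We rely on two textbook facts~\cite[Theorems~4.1 and~4.4]{khalil}. Let $F$ be a
locally Lipschitz vector field and $V$ a $C^1$ function on a domain
$D\subseteq\mathbb{R}^n$, and write $\dot V:=\nabla V\cdot F$.
\textit{Lyapunov's theorem:} an equilibrium is stable if $V$ has a strict local
minimum there and $\dot V\leq 0$ nearby. \textit{LaSalle's principle:} if
$K\subset D$ is compact and forward invariant and $\dot V\leq 0$ on $K$, then
every solution in $K$ approaches the largest invariant subset of
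$K\cap\{\dot V=0\}$.

\begin{theorem}[Global asymptotic stability, after~\cite{jongeneel}]
\label{thm:GAS}
Let $\gamma,k,r,\mu,\theta>0$ be arbitrary. Then~\eqref{equ:sys} has exactly one
equilibrium. It lies in $\mathbb{R}^3_{>0}$ and is globally asymptotically
stable on $\mathbb{R}^3_{\geq 0}$.
\end{theorem}

\begin{proof}
The equilibrium equations $\theta x=\mu z_1z_2=r$ and $kz_1=\gamma x$ have the
single solution $x^*=r/\theta$, $z_1^*=\gamma x^*/k$, $z_2^*=r/(\mu z_1^*)$. Put
$(y,u,v):=(x/x^*,z_1/z_1^*,z_2/z_2^*)$, $\alpha:=\mu z_1^*$ and
$\beta:=\mu z_2^*$. The equilibrium moves to $(1,1,1)$ and~\eqref{equ:sys}
becomes
\begin{equation}
\label{equ:scaled}
\dot y=\gamma(u-y),\;\; \dot u=\beta(1-uv),\;\; \dot v=\alpha(y-uv).
\end{equation}

A solution starting in $\mathbb{R}^3_{\geq 0}$ lies in $\mathbb{R}^3_{>0}$ for
$t>0$, as long as it exists. Indeed, each equation has the form
$\dot w=p(t)-q(t)w$, and $w\exp(\int_0^t q)$ is strictly increasing if $p(t)>0$
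for $t>0$. Apply this to $u$, then $y$, then $v$, with $p=\beta$, $\gamma u$ and
$\alpha y$, respectively.

\textbf{\textit{Lyapunov stability:}}
On $D:=\mathbb{R}^2\times\mathbb{R}_{>0}$, define the $C^1$ function
\begin{equation}
\label{equ:V}
\begin{aligned}
V(y,u,v):={}&\frac{2}{\gamma}\int_1^y\big(\sqrt{|s|}-1\big)\,\mathrm{d}s\\
&+\frac{(u-1)^2}{2\beta}+\frac{v-1-\ln v}{\alpha}.
\end{aligned}
\end{equation}
On $D_+:=\mathbb{R}^2_{\geq 0}\times\mathbb{R}_{>0}$, each of the three terms is
nonnegative and vanishes only when its variable equals $1$. Still on $D_+$,
multiplying out gives
\begin{align}
\dot V&=2(\sqrt y-1)(u-y)+(u-1)(1-uv)\notag\\
&\qquad+(1-1/v)(y-uv)\notag\\
&=-\big(u^2v-2u\sqrt y+y/v\big)-\big(2y\sqrt y-3y+1\big)\notag\\
&=-\frac{(uv-\sqrt y)^2}{v}-(2\sqrt y+1)(\sqrt y-1)^2.
\label{equ:squares}
\end{align}
Hence $\dot V\leq 0$ and $(1,1,1)$ is Lyapunov stable.

\textbf{\textit{LaSalle's invariance principle:}}
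The sets $K_c:=D_+\cap\{V\leq c\}$ are compact, since each term of $V$ tends to
$+\infty$ with its variable, and the last one also does so as $v\to0^+$. By
positivity and~\eqref{equ:squares}, a solution starting in $K_c$ stays there,
and so exists for all $t\geq0$.

By~\eqref{equ:squares}, a solution in $K_c$ along which $\dot V\equiv0$ has
$y\equiv1$ and $uv\equiv1$. Then $u=y+\dot y/\gamma\equiv1$, and so $v\equiv1$.
By LaSalle's principle, all solutions in $K_c$ converge to $(1,1,1)$. Every
solution starting in $\mathbb{R}^3_{\geq0}$ enters $\mathbb{R}^3_{>0}$, and thus
some $K_c$, so the proof is complete.
\end{proof}

Written in the variables of~\eqref{equ:sys}, the function is
\begin{equation*}
\begin{aligned}
\gamma V={}&\frac43\Big(\frac{x}{x^*}\Big)^{3/2}-\frac{2x}{x^*}+\frac23
+\frac{\gamma^2}{2\theta k}\Big(\frac{z_1}{z_1^*}-1\Big)^2\\
&+\frac{\theta k}{\mu r}\Big(\frac{z_2}{z_2^*}-1-\ln\frac{z_2}{z_2^*}\Big).
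\end{aligned}
\end{equation*}
Like the function in~\cite{jongeneel}, it is real analytic and convex on
$\mathbb{R}^3_{>0}$. The orthant in Theorem~\ref{thm:GAS} cannot be replaced by
$\mathbb{R}^3$, since the vector field~\eqref{equ:scaled} points strictly inward
on each face of $\{y\leq0,\,u\leq-2,\,v\leq-2\}$.

The following two remarks are not needed for the theorem. The first recovers
\cite[Remark~II.1]{jongeneel}.

\begin{remark}[Constant disturbances]
Add a constant $d$ with $0\leq d<\gamma r/\theta$ to $\dot x$. The equilibrium
is now $x^*=r/\theta$, $z_1^*=(\gamma x^*-d)/k$, $z_2^*=r/(\mu z_1^*)$. After
rescaling by it, only the first equation of~\eqref{equ:scaled} changes form:
\begin{equation*}
\dot y=(\gamma-\delta)(u-y)-\delta(y-1),\quad \delta:=d/x^*\in[0,\gamma).
\end{equation*}
Use $\gamma-\delta$ in place of $\gamma$ in~\eqref{equ:V}.
Then~\eqref{equ:squares} gains the term
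$-2\delta(\sqrt y-1)(y-1)/(\gamma-\delta)\leq0$. Positivity of $y$ follows with
$p=(\gamma-\delta)u+\delta$, and $y\equiv1$ still forces $u\equiv1$. Thus the
equilibrium is again globally asymptotically stable.\hfill$\circ$
\end{remark}

\begin{remark}[Nonlinear degradation]
Replace the first equation of~\eqref{equ:scaled} by $\dot y=\gamma(u-h(y))$,
where $h\in C^1(\mathbb{R})$, $h(0)=0$ and $h(1)=1$. This adds
$2(\sqrt y-1)(y-h(y))$ to~\eqref{equ:squares}, so that
\begin{equation*}
\dot V=-\frac{(uv-\sqrt y)^2}{v}-(\sqrt y-1)\big(2h(y)-1-\sqrt y\big).
\end{equation*}
Suppose that $h(y)-(1+\sqrt y)/2$ is negative for $0\leq y<1$ and positive for
$y>1$. Then $\dot V\leq0$ on $D_+$, with the same zero set as before. Positivity
of $y$ follows with $q=\gamma h(y)/y$, extended continuously to $y=0$, and
$y\equiv1$ forces $u\equiv1$. Hence $(1,1,1)$ is globally asymptotically stable
for all $\alpha,\beta,\gamma>0$.\hfill$\circ$
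\end{remark}

Some condition on $h$ is necessary, as saturated degradation can destabilize the
loop~\cite{jongeneel}. In fact, the slope $1/4$ of the curve $(1+\sqrt y)/2$ at
$y=1$ cannot be lowered. For $\alpha=\beta=1$ and $\sigma:=h'(1)\in(0,1/4)$, the
linearization has characteristic polynomial $s(s+2)(s+\gamma\sigma)+\gamma$. By
the Routh--Hurwitz criterion it is unstable when $2\sigma(2+\gamma\sigma)<1$,
which holds for small $\gamma$.

\section{Discussion and conclusion}
The square root in~\eqref{equ:V} can be read off from the controller. Let $H$ be
the sum of the two controller terms. Whichever plant produces the signal
$y\geq0$, the inequality of arithmetic and geometric means gives, on $D_+$,
\begin{align*}
\dot H&=y-1+2u-(u^2v+y/v)\\
&\leq y-1-2u(\sqrt y-1).
\end{align*}
A plant term with derivative $\varphi(y)/\gamma$ contributes $\varphi(y)(u-y)$
along~\eqref{equ:scaled}. The choice $\varphi(y)=2(\sqrt y-1)$ is the only one
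that cancels $u$ from the resulting bound, and what remains is a cubic in
$\sqrt y$ with a double root at $1$. The choice in~\cite{jongeneel} is
$\varphi(y)=\ln y$, which agrees with ours to first order at $y=1$. As the bound
on $\dot H$ does not involve the plant dynamics, it may also be of use for
plants of higher order.

\end{document}
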